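# Decentralized Grasping by Under-Actuated Aerial Manipulators Approaches the Centralized Load Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that under-actuated aerial manipulators (AMs) can hold an object by friction, without communication or force sensing, under every load of bounded rate that a centralized planner could balance with a force margin $\varepsilon$. The margin can be arbitrarily small. Each AM runs a passive nonlinear impedance controller built from its own model and friction cone. Starting from a preloaded grasp at rest, no contact slips, no thrust limit is violated, and the team converges exponentially once the load is constant. The result holds for the full nonlinear dynamics with non-singular arms and unconstrained torques. The gains do not depend on the number of AMs, provided that the point contacts are uniformly non-degenerate and the object's inertia per AM is suitably bounded. The stiffness used is $O(\varepsilon^{-2})$. This order is necessary in the worst case if identical AMs share a monotone force–displacement law and the object must stay near its initial orientation. For small $\varepsilon$, no linear law of this kind succeeds at any stiffness.

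## I. Introduction

A multi-rotor with a robotic arm can work where ground robots cannot, but it can lift very little. Several such aerial manipulators (AMs) can pool their thrust by pressing on one object like the fingers of a hand. Whether the object stays in this hand depends on how the load is shared, because each contact force must lie in a friction cone and must be supplied by the thrust of one vehicle.

When one computer knows the load and all contact locations, the sharing is a convex program [1], [2]. Such programs are solved online in robot hands [3], and optimization is also used for aerial teams [4], [5]. The loads for which the program is feasible form the static capacity of the team. No controller can keep the object at rest in the given pose under any other load.

Decentralized schemes often remove friction from the problem by using rigid attachments [6], [7] or cables [8]. For frictional grasping, Jeong and Kim [9] gave each under-actuated AM a linear impedance controller and argued from passivity that any number of AMs converge. Their analysis contains neither friction cones nor thrust limits. Following [10], it relies on the springs to produce suitable forces.

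However, the existence of admissible forces does not imply that a compliant hand produces them [11]. A recent reflex scheme detects slip locally, but still computes the balancing forces from all contacts together [12]. This leaves a basic question about the approach of [9]: how much of the centralized capacity is lost when each AM knows only about itself?

In this paper, we show that the loss can be made arbitrarily small, and we determine its cost in stiffness. We replace the linear spring by one that never leaves the AM's own set of admissible forces. The displacement of the object then acts as the Lagrange multiplier of the centralized program.

The ingredients of this idea are known. Passive networks solve dual pairs of convex programs at steady state [13], a fact also used in power systems [14]. In plasticity, a normality rule lets a structure carry every statically admissible load, and Coulomb friction lacks this rule [15]. Our spring potential is the conjugate of the entropic barrier [16], and its argument is a standard sliding variable [17]. These results do not cover a grasp, where the cones turn with the object, the constraints must hold during transients, and each vehicle must tilt before it can push.

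The contributions are two matching theorems, which are new to our knowledge. Theorem 2 shows that a stiffness of order $\varepsilon^{-2}$ holds every rate-bounded load of margin $\varepsilon$, with gains independent of the team size. It assumes a regular grasp (Section II-B), a preloaded start, non-singular arms, and unconstrained torques. Theorem 3 shows that, in the worst case, a common monotone spring needs this stiffness to hold the object near its initial orientation. It also shows that linear springs fail below a fixed margin.

Section II gives the model and defines the capacity. Section III presents the controller and its analysis. Section IV proves the lower bound, and Section V concludes.

## II. System Modeling

### A. Decoupled dynamics of one aerial manipulator

Consider a multi-rotor with collinear rotors that carries a three-joint arm. Let $p$ be the center of mass (CoM) of the whole AM. Let $\sigma=(\phi,q)\in\mathbb R^6$ collect the attitude coordinates and the joint angles. The fingertip is at $y=p+\rho(\sigma)$, and we write $P=\partial\rho/\partial\sigma=[P_\phi\ P_q]$.

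As in [9], [18], [19], the CoM decouples inertially from the other coordinates:

$$m\ddot p=\lambda n(\phi)-mge_3-f,\tag{1}$$

$$M_s(\sigma)\ddot\sigma+h_s(\sigma,\dot\sigma)=\tau-P^Tf.\tag{2}$$

Here $f$ is the force applied to the object, $\lambda$ is the thrust, and $n$ is the unit thrust direction. The matrix $M_s$ is positive definite, and $h_s$ is quadratic in $\dot\sigma$. The input $\tau\in\mathbb R^6$ is set freely through the base and joint torques, and it absorbs the generalized force of the thrust.

The thrust vector must satisfy

$$\lambda n\in\mathcal T=\{b:\ |b|\le\bar\lambda,\ b\cdot e_3\ge\underline\lambda\},\qquad 0<\underline\lambda<mg<\bar\lambda.\tag{3}$$

We assume that the arm can keep the fingertip in place while the base tilts.

**Assumption 1 (Non-singular arm).** There is a smooth attitude map $\varphi$, defined near $\mathcal T$, with $n(\varphi(b))=b/|b|$. There are also an offset $\rho_0$ and a smooth inverse kinematics $\chi$, defined near $\varphi(\mathcal T)\times\{\rho_0\}$, with $\rho(\phi,\chi(\phi,\rho'))=\rho'$.

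Differentiating in $\rho'$ shows that $P_q$ is invertible on this branch. We fix $r_w>0$ such that $\chi$ is defined whenever $\operatorname{dist}(\phi,\varphi(\mathcal T))\le r_w$ and $|\rho'-\rho_0|\le r_w$.

A team consists of any number $N$ of AMs, with arbitrary headings, taken from a fixed finite list of such models. Units are fixed throughout.

### B. Grasped object and centralized capacity

Initially, AM $i$ touches a rigid object at the offset $r_i$ from the object's CoM. Let $r\ge\max_i|r_i|$ be a length scale. If the object translates by $x$ and rotates by $R=\exp\hat\theta$, its pose is $\xi=(x,r\theta)\in\mathbb R^6$. Fingertip $i$ is then displaced by

$$\tilde y_i=x+(R-I)r_i .$$

Let $J_i(\xi)=\partial\tilde y_i/\partial\xi$. Then $J_i(0)=G_i^T$, where $G_if=(f,\ r_i\times f/r)$.

The *load* $w(t)\in\mathbb R^6$ is the wrench of all other forces on the object, including gravity. Its moment is taken about the CoM and divided by $r$. The object obeys

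$$M_o(\xi)\ddot\xi+\Omega_o(\xi,\dot\xi)\dot\xi=\sum_iJ_i^Tf_i+A(\xi)^Tw,\tag{4}$$

where $A(\xi)\dot\xi$ is the scaled twist, $A(0)=I$, and $\Omega_o$ is linear in $\dot\xi$.

The friction cone $\mathcal C_i$ turns with the object, so we require

$$R^Tf_i\in\mathcal C_i.\tag{5}$$

As usual, the contacts are taken to stick as long as the forces needed for sticking lie in the interiors of the cones.

By (1), (3) and (5), the forces that AM $i$ can apply at rest in the initial pose form the compact convex set

$$\mathcal F_i=\mathcal C_i\cap(\mathcal T_i-m_ige_3).\tag{6}$$

Let $\mathcal F_i^\varepsilon$ be the set of centers of closed balls of radius $\varepsilon$ contained in $\mathcal F_i$. A load has *margin* $\varepsilon$ if it belongs to the convex set

$$\mathcal W_\varepsilon=\Big\{-\sum_iG_if_i:\ f_i\in\mathcal F_i^\varepsilon\Big\}.\tag{7}$$

The set $\mathcal W_0$ is the *centralized capacity*.

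For $0<\nu\le1$, we call the grasp *$\nu$-regular* if the following hold.

- **(R1)** Each $\mathcal F_i$ contains a ball of radius $\nu$.
- **(R2)** $r\ge\nu$, the object's mass is at most $N/\nu$, and its principal moments of inertia are at most $Nr^2/\nu$.
- **(R3)** $\frac1N\sum_iG_iG_i^T\succeq\nu I$.

Every grasp with positive friction coefficients and non-collinear contacts is $\nu$-regular for some $\nu$. Neither force closure nor symmetry is assumed, and the object can be arbitrarily large.

## III. Control Framework

### A. Control strategy

A centralized planner could minimize a sum of barriers $\sum_i\Phi_i^*(f_i)$ subject to $\sum_iG_if_i+w=0$. Write the multiplier as $k\xi$, and let $\Phi_i$ be the convex conjugate of $\Phi_i^*$. The optimality condition is then

$$f_i=\nabla\Phi_i(-kG_i^T\xi).$$

If $\xi$ is the pose of the object, then $G_i^T\xi$ is, to first order, the displacement of fingertip $i$. Each AM can measure this without knowing $G_i$. We therefore use the optimality condition as a spring law. The arm renders the spring, and the base tilts to supply the commanded force.

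### B. Control design

The design constants are $\varepsilon$, $k$, $T$ and $\gamma$. We omit the index $i$. The displacements of $y$ and $p$ from their initial values are $\tilde y$ and $\tilde p$.

*1) Force command:* With $\mathcal K=\mathcal F^{\varepsilon/2}$, define

$$\Phi(z)=\log\int_{\mathcal K}e^{z\cdot f}df,\qquad \Gamma(z)=\nabla\Phi(z)=\frac{\int_{\mathcal K}fe^{z\cdot f}df}{\int_{\mathcal K}e^{z\cdot f}df}.\tag{8}$$

The commanded force is

$$u=\Gamma\big(-k(\tilde y+T\dot y)\big).\tag{9}$$

It is an average of admissible forces, weighted toward those that oppose the motion of the fingertip. The damping acts inside $\Gamma$, so it cannot push $u$ out of $\mathcal K$.

*2) CoM and attitude control:* Let

$$b=mge_3+u-m(2\dot p+\tilde p),\qquad\lambda=|b|,\tag{10}$$

$$\alpha_\phi=-2\gamma\dot\phi-\gamma^2\tilde\phi,\qquad\tilde\phi=\phi-\varphi(b).\tag{11}$$

The command $u$ takes the place of the measured force used in [9].

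*3) Fingertip impedance control:* Let $\Lambda=(I/m+PM_s^{-1}P^T)^{-1}$ and $\hat f=u-\frac12\dot\Lambda\dot y$. Similarly to [9], we set

$$\begin{aligned}\alpha_q&=-P_q^{-1}\big(P_\phi\alpha_\phi+\dot P\dot\sigma+(\lambda n-mge_3-\hat f)/m\big),\\ \tau&=M_s\alpha+h_s+P^T\hat f,\qquad\alpha=(\alpha_\phi,\alpha_q).\end{aligned}\tag{12}$$

All of these quantities are functions of the AM's own state.

Substitution gives $\ddot\sigma=\alpha+M_s^{-1}P^T(\hat f-f)$, and hence $\ddot y=\Lambda^{-1}(\hat f-f)$. The closed loop is therefore

$$\Lambda\ddot y+\tfrac12\dot\Lambda\dot y=u-f,\tag{13}$$

$$m(\ddot p+2\dot p+\tilde p)=\eta:=(\lambda n-b)+(u-f),\tag{14}$$

$$\ddot\phi+2\gamma\dot\phi+\gamma^2\tilde\phi=\eta_\phi,\tag{15}$$

where $\eta_\phi$ consists of the first three entries of $M_s^{-1}P^T\Lambda\ddot y$.

### C. Controller analysis

We first collect three properties of $\Gamma$. Property (b) is known from simulated annealing [20], and (c) is a standard type of estimate for log-concave densities. Proofs are included for completeness.

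**Lemma 1 (Properties of the spring).** *Let $\mathcal K\subset\mathbb R^3$ be a compact convex set of diameter at most $D$ that contains a ball of radius $\varrho$. For all $z$:*

*(a) $\Gamma(z)\in\mathcal K$;*

*(b) $z\cdot(f-\Gamma(z))\le3$ for every $f\in\mathcal K$;*

*(c) $\dfrac{\varrho^2}{5000(1+D|z|)^2}\,I\preceq\Gamma'(z)\preceq D^2I$.*

*Proof.* The vector $\Gamma(z)$ and the matrix $\Gamma'(z)$ are the mean and covariance of the density proportional to $e^{z\cdot f}$ on $\mathcal K$. This gives (a) and the upper bound in (c).

By convexity, the field $f'\mapsto(f'-f)e^{z\cdot f'}$ has nonnegative outward flux through $\partial\mathcal K$. Its divergence is $(3+z\cdot(f'-f))e^{z\cdot f'}$, so the divergence theorem gives (b).

For the lower bound in (c), let $f_z$ maximize $z\cdot f$ on $\mathcal K$, and put $\mathcal K_t=\{f\in\mathcal K:z\cdot(f_z-f)\le t\}$. For $t\ge1$, shrinking toward $f_z$ by the factor $1/t$ maps $\mathcal K_t$ into $\mathcal K_1$. Thus $\mathcal K_1$ contains a ball of radius $\varrho'=\varrho/(1+D|z|)$, and

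$$\int_{\mathcal K}e^{-z\cdot(f_z-f)}df=\int_0^\infty e^{-t}\operatorname{vol}\mathcal K_t\,dt\le\operatorname{vol}\mathcal K_1\int_0^\infty e^{-t}(1+t^3)\,dt=7\operatorname{vol}\mathcal K_1 .$$

The density is therefore at least $1/(7e\operatorname{vol}\mathcal K_1)$ on $\mathcal K_1$.

Let $\pi(f)$ be the component of $f-\Gamma(z)$ along a given unit vector. Let $f_1$ maximize $|\pi|$ on $\mathcal K_1$, so that $|\pi(f_1)|\ge\varrho'$. On the subset $\frac34f_1+\frac14\mathcal K_1$, which has volume $\operatorname{vol}\mathcal K_1/64$, we have $|\pi|\ge\varrho'/2$. The variance of $\pi$ is thus at least $\varrho'^2/(1792e)\ge\varrho'^2/5000$. ∎

The controller keeps the passivity on which the modular design of [9] rests. The property holds about every rest point, in the sense of [21].

**Theorem 1 (Passivity about every rest point).** *For any $\tilde y^*$, put $f^*=\Gamma(-k\tilde y^*)$. There is a storage function $S\ge0$ such that $\dot S\le-(f-f^*)\cdot\dot y$ wherever the control (9)–(12) is defined.*

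*Proof.* The function $U(\tilde y)=\Phi(-k\tilde y)/k$ is convex, and $\nabla U(\tilde y^*)=-f^*$. Hence

$$S=\tfrac12\dot y^T\Lambda\dot y+U(\tilde y)-U(\tilde y^*)+f^*\cdot(\tilde y-\tilde y^*)\ge0 .$$

By (13), $\dot S=\dot y\cdot(u-\Gamma(-k\tilde y))-(f-f^*)\cdot\dot y$. The first term is nonpositive because $\Gamma$ is monotone. ∎

Passivity does not enforce (3) or (5). The next theorem does. It starts from the *preloaded state*, in which all velocities vanish and

$$\xi=0,\qquad\tilde\phi_i=0,\qquad q_i=\chi_i(\phi_i,\rho_{0,i}).$$

This state is an equilibrium under the load $w_0=-\sum_iG_i\Gamma_i(0)$. It occurs when a fixture holds the object while the AMs press on it.

**Theorem 2 (Decentralized grasping up to the margin).** *Fix $\nu$ and a finite list of AM models that satisfy Assumption 1. There are constants $C_0,C_1$ such that, for all*

$$0<\varepsilon\le\nu/4,\qquad k\ge C_0\varepsilon^{-2},\qquad L>0,$$

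*there are gains $\gamma,T$ with the following property.*

*Consider any $\nu$-regular grasp by any number $N$ of AMs under (9)–(12), starting in the preloaded state. Let $w$ be any $C^1$ load with*

$$w(0)=w_0,\qquad w(t)\in\mathcal W_\varepsilon,\qquad|\dot w(t)|\le NL .$$

*Then the motion exists for all $t\ge0$, and:*

*(i) every contact force stays in the interior of its friction cone, and every thrust vector stays in the interior of $\mathcal T_i$;*

*(ii) $|\xi(t)|\le C_1/(k\varepsilon)$;*

*(iii) if $w$ is constant for $t\ge t_1$, the whole state converges to an equilibrium at the rate $e^{-(t-t_1)/(2T)}$.*

*Proof.* We choose $C_1,C_0,C_2,C_3,T$ in this order, and set

$$\delta=\frac{C_1}{k\varepsilon},\qquad B=C_2(1+L\varepsilon^{-2}),\qquad\gamma=\frac{C_3B}{\varepsilon},$$

with $C_2,C_3\ge1$ and $T\ge B$. Since $\delta/\varepsilon\le C_1/C_0$ and $k\delta^2\le C_1^2/C_0$, both quantities can be made as small as needed by increasing $C_0$.

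The letters $c,C$ denote positive constants that depend only on $\nu$ and the models. They do not depend on $C_0,C_2,C_3$. The letter $H$ denotes constants that may also depend on $k,B,\gamma$, but not on $T$. No constant depends on $N$.

*Step 1: Reduced dynamics.* Let $\langle\cdot\rangle$ denote the average over $i$, and put

$$\bar w=w/N,\qquad v=\dot\xi,\qquad s=\xi+Tv,\qquad\zeta=\dot s,\qquad s_i=\tilde y_i+T\dot y_i .$$

Eliminating $f_i$ between (4) and (13) gives $M\ddot\xi+\Omega v=Q$, where

$$\begin{aligned}M&=M_o/N+\langle J_i^T\Lambda_iJ_i\rangle,\\ \Omega&=\Omega_o/N+\langle J_i^T(\Lambda_i\dot J_i+\tfrac12\dot\Lambda_iJ_i)\rangle,\\ Q&=\langle J_i^Tu_i\rangle+A^T\bar w .\end{aligned}$$

Equivalently,

$$M\zeta=TQ+(M-T\Omega)v.\tag{16}$$

Together with (13)–(15) and $q_i=\chi_i(\phi_i,y_i-p_i)$, this is a second-order differential equation for $(\xi,p_i,\phi_i)$. At $t=0$ we have $Q=0$, and so $s=\zeta=0$.

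Consider any interval $[0,t^*]$ on which, for all $i$,

$$|s|\le\delta,\quad|\dot\sigma_i|\le B,\quad b_i\in\mathcal T_i,\quad|\tilde\phi_i|\le r_w,\quad|\tilde y_i-\tilde p_i|\le r_w.\tag{17}$$

These conditions hold strictly at $t=0$. We show that they hold strictly on the whole interval, with the state in a fixed compact set. By continuity, the solution then exists and satisfies (17) for all time.

From $T\dot\xi+\xi=s$ and $\xi(0)=0$ we get $|\xi|\le\delta$ and $T|v|\le2\delta$. Each $\sigma_i$ stays in a compact set, and $|u_i|,|\bar w|\le C$. By (R2), the matrices $J_i$, $A$, $M_o/N$ and their first two derivatives in $\xi$ are bounded by $C$. By (R3), $\langle J_i^TJ_i\rangle\succeq(\nu/2)I$ for small $\delta$. Finally, $\Omega$ is an average of terms linear in $(v,\dot\sigma_i)$. Hence

$$\begin{gathered}cI\preceq M\preceq CI,\qquad|\dot M|+|\Omega|\le CB,\\ |\dot\Omega|\le C\max_i\big(B|v|+B|\dot\sigma_i|+|\ddot\xi|+|\ddot\sigma_i|\big).\end{gathered}\tag{18}$$

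*Step 2: Displacement of the object.* At each time, choose $f_i^*\in\mathcal F_i^\varepsilon$ with $\bar w=-\langle G_if_i^*\rangle$. The ball of radius $\varepsilon/2$ about $f_i^*$ lies in $\mathcal K_i$. Apply Lemma 1(b) with $z=-ks_i$ to the point of this ball that maximizes $z\cdot f$. This gives

$$s_i\cdot(u_i-f_i^*)\le\frac3k-\frac\varepsilon2|s_i|.\tag{19}$$

Taylor expansion at $\xi=0$ gives

$$Q=\langle G_i(u_i-f_i^*)\rangle+O(\delta),\qquad s_i=G_i^Ts+O(\delta^2).$$

Also, (R3) and $|G_i^Ts|\le C|s|$ imply $\langle|G_i^Ts|\rangle\ge c|s|$. Averaging (19) therefore yields

$$s\cdot Q\le3/k-c\varepsilon|s|+C\delta^2 .$$

By (16), (18) and $T\ge B$,

$$\frac d{dt}\tfrac12s^TMs\le T\,s\cdot Q+CB\delta^2\le T\big(4/k-c\varepsilon|s|\big),$$

once $k\delta^2$ is small. Thus $s^TMs$ decreases whenever $|s|>4/(ck\varepsilon)$. Since $s(0)=0$ and $cI\preceq M\preceq CI$, it follows that $|s|\le C'/(k\varepsilon)$, where $C'$ does not depend on $C_1$.

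We fix $C_1=2C'$. Then $|s|\le\delta/2$.

*Step 3: Response of each vehicle.* For a signal $z$, define the fading norm

$$\|z\|_t=\sup_{0\le t'\le t}e^{-(t-t')/(2T)}|z(t')| .$$

We usually omit the subscript $t$. Convolution with a kernel $j$ has gain at most $\int_0^\infty e^{t/(2T)}|j(t)|\,dt$ in this norm.

For one AM, put

$$Y=\|\dot y\|+\|\ddot y\|,\qquad X=\|\dot u\|+BY .$$

By (13), $\|u-f\|\le CBY$. Moreover, $|\lambda n-b|\le C|\tilde\phi|$ and $\|\eta_\phi\|\le CY$. Equation (14) has zero initial data and a double pole at $-1$, so

$$\|\tilde p\|+\|\dot p\|+\|\ddot p\|\le C\|\eta\|\le C(\|\tilde\phi\|+BY).\tag{20}$$

With $\phi_d=\varphi(b)$, equations (10) and (20) give $\|\dot\phi_d\|\le C(X+\|\tilde\phi\|)$.

The solution of (15) is

$$\begin{aligned}\tilde\phi&=-\big[(1+\gamma t)e^{-\gamma t}\big]*\dot\phi_d+\big[te^{-\gamma t}\big]*\eta_\phi,\\ \dot\phi&=\big[\gamma^2te^{-\gamma t}\big]*\dot\phi_d+\big[(1-\gamma t)e^{-\gamma t}\big]*\eta_\phi .\end{aligned}$$

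Since $\gamma,T\ge1$, this implies $\gamma\|\tilde\phi\|+\|\dot\phi\|\le C(X+\|\tilde\phi\|)$. For large $C_3$, the last term is absorbed on the left. Equation (15) then gives $\|\ddot\phi\|\le C\gamma X$.

The joints satisfy $P_q\dot q=\dot y-\dot p-P_\phi\dot\phi$ and $P_q\ddot q=\ddot y-\ddot p-P_\phi\ddot\phi-\dot P\dot\sigma$. Consequently,

$$\gamma\|\tilde\phi\|+\|\dot\sigma\|\le CX,\qquad\|\ddot\sigma\|\le C(\gamma+B)X.\tag{21}$$

*Step 4: Rate of the force commands.* Since $T\dot v+v=\zeta$, we have $\|v\|\le2\|\zeta\|$ and $T\|\ddot\xi\|\le3\|\zeta\|$.

Let $\Sigma_i=\Gamma_i'(-ks_i)$. Because $k|s_i|\le Ck\delta\le C/\varepsilon$, and $\mathcal K_i$ contains a ball of radius $\nu/2$, Lemma 1(c) gives

$$c\varepsilon^2I\preceq\Sigma_i\preceq CI .$$

Differentiating (9) gives

$$\dot u_i=-k\Sigma_i(J_i\zeta+\beta_i),\qquad\beta_i=T\dot J_iv,\qquad|\beta_i|\le C\delta|v| .$$

It follows that

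$$\|\dot u_i\|\le Ck\|\zeta\|,\qquad Y_i\le C(\|v\|+\|\ddot\xi\|)\le C\|\zeta\|.\tag{22}$$

By (18), (21) and (22), $|\dot\Omega|\le H\|\zeta\|$.

Next, differentiate (16):

$$M\dot\zeta=T\dot Q+M\ddot\xi-(\dot M+\Omega)(\zeta-v)-\dot\Omega\,Tv .$$

Since $T|v|\le2\delta$, every term on the right except $T\dot Q$ is bounded by $H\|\zeta\|$. For that term, Young's inequality in the metric $\Sigma_i$ gives

$$\begin{aligned}\zeta\cdot\dot Q&\le-\tfrac k2\langle\zeta^TJ_i^T\Sigma_iJ_i\zeta\rangle+\tfrac k2\langle\beta_i^T\Sigma_i\beta_i\rangle+C|\zeta|(|v|+|\dot{\bar w}|)\\&\le-c\kappa|\zeta|^2+Ck\delta^2|v|^2+C|\zeta|(|v|+|\dot{\bar w}|),\end{aligned}$$

where $\kappa=k\varepsilon^2\ge C_0$.

Put $E=\frac12\zeta^TM\zeta$ and $Z(t)=\|\zeta\|_t^2+\|\zeta\|_t\|\dot{\bar w}\|_t$. For $k\delta^2\le1$ and $T\ge H$, we obtain

$$\dot E\le-cT\kappa E+CTZ .$$

We have $E(0)=0$, and $Z(t')\le e^{(t-t')/T}Z(t)$ for $t'\le t$. For large $C_0$, integration therefore gives $|\zeta(t)|^2\le CZ(t)/\kappa$.

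Taking the fading supremum gives $\|\zeta\|_t^2\le CZ(t)/\kappa$. For large $C_0$, the term $\|\zeta\|_t^2$ in $Z$ is absorbed on the left, and

$$\|\zeta\|_t\le\frac C\kappa\|\dot{\bar w}\|_t\le\frac{CL}\kappa.\tag{23}$$

*Step 5: Verification of the constraints.* By (22), (23) and $T|v|\le2\delta$,

$$\|\dot u_i\|\le CL\varepsilon^{-2},\qquad Y_i\le C(1+L)/T .$$

The first bound does not depend on $T$, which is why $B$ and $\gamma$ can be chosen before $T$.

Take $T$ so large that $BY_i\le1/\gamma$. Then $X_i\le C(1+L\varepsilon^{-2})$, and (21) gives $|\dot\sigma_i|\le B/2$ for large $C_2$. By (20) and (21),

$$|\tilde\phi_i|+|\tilde p_i|+|\dot p_i|+|u_i-f_i|\le CB/\gamma=C\varepsilon/C_3 .$$

Also, $|\tilde y_i|+|R-I|\le C\delta$. For large $C_0$ and $C_3$, the last two conditions in (17) therefore hold strictly, and each of the vectors

$$b_i-m_ige_3,\qquad\lambda_in_i-m_ige_3,\qquad R^Tf_i$$

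lies within $\varepsilon/4$ of $u_i$. Since $u_i\in\mathcal F_i^{\varepsilon/2}$, all three lie in the interior of $\mathcal F_i$. Thus (17) holds strictly and all velocities are bounded. This proves global existence, (i) and (ii).

If $w$ is constant after $t_1$, then $\|\dot{\bar w}\|_t\le Le^{-(t-t_1)/(2T)}$. By (20)–(23), all velocities and accelerations decay at this rate. The positions therefore converge at the same rate to an equilibrium, which proves (iii). ∎

### D. Controller discussion

*1) Taking over the object:* The load $w_0$ always has margin $\varepsilon$. Indeed, $\Gamma_i(0)$ is the centroid of $\mathcal K_i$. A convex body in $\mathbb R^3$ with centroid at the origin contains $-\frac13$ times itself. Hence it contains a ball about the centroid with one quarter of its inradius. Here that radius is at least $\nu/8\ge\varepsilon/2$.

Since $\mathcal W_\varepsilon$ is convex, every load of margin $\varepsilon$ can be reached from $w_0$ along a segment. In particular, if the weight of the object has margin $\varepsilon$, the fixture can scale its reaction gradually to zero and leave the object to the team.

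*2) Fraction of the capacity:* Every interior point of $\mathcal W_0$ has a positive margin, because it is a proper convex combination of $w_0$ and a point of $\mathcal W_0$.

If the zero load has margin $\varepsilon_1>\varepsilon$, which is a quantitative form of force closure, convexity gives

$$(1-\varepsilon/\varepsilon_1)\,\mathcal W_0\subset\mathcal W_\varepsilon .$$

With $\varepsilon=\sqrt{C_0/k}$, the team then attains the fraction $1-O(k^{-1/2})$ of the centralized capacity in every wrench direction.

*3) Information used:* An AM needs its own model, state and friction cone, and the four design constants. It does not need the team size, the load, the location of any contact relative to the object's CoM, or the cones of other AMs. Its only prior knowledge about the object and the team is through $\nu$, $L$ and the list of models.

*4) Limitations:* The gains $\gamma$ and $T$ may be large, and we do not claim that they are optimal. Torques are not constrained, although (2) and (21)–(23) show that they differ from the static values $P_i^Tf_i$ by at most $H\sup|\dot{\bar w}|$. The analysis assumes exact models and measurements. It does not treat impacts, lift-off from a rigid floor, collisions between vehicles, or grasps with only two point contacts.

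## IV. Worst-Case Analysis

We now show that the stiffness in Theorem 2 is of the right order. Consider any controller whose force at rest is a function $f=\psi(\tilde y)$ of the fingertip displacement. Its transient behavior can be arbitrary. We call $\psi$ *restoring* if

$$(\psi(\tilde y)-\psi(\tilde y'))\cdot(\tilde y-\tilde y')\le0\quad\text{for all }\tilde y,\tilde y'.\tag{24}$$

Its *stiffness* is its Lipschitz constant.

Every spring with a convex potential is restoring. This includes preloaded linear springs of the type used in [9], and the law $\Gamma(-k\tilde y)$. We consider designs in which AMs of the same model with the same cone use the same $\psi$.

**Theorem 3 (Necessary stiffness).** *Fix an AM model and a friction coefficient $\mu>0$. There are $\nu,\varepsilon_0,\theta_0,c>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, there is a $\nu$-regular grasp by ten such AMs with identical cones, in which the weight of the object has margin $\varepsilon$ and the following holds.*

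*Suppose that the object rests under its weight at a pose with $|\theta|\le\theta_0$, that (3) and (5) hold, and that $f_i=\psi(\tilde y_i)$ for a common restoring $\psi$ of stiffness $K$. Then*

$$K\ge c\,\varepsilon^{-2},\qquad|\theta|\ge\frac c{K\varepsilon},$$

*and $\psi$ is not affine.*

*Proof.* In the example, two nearby AMs must apply very different forces, while a high CoM forbids the rotation that would distinguish them. The constants $c,C$ below depend only on the model and $\mu$. In particular, they do not depend on the parameter $d\in(0,1]$, which is chosen last.

*Step 1: The grasp.* Put $F=\bar\lambda-mg$. Fix $h>0$ so small that $\mu h<1$ and that

$$F_1=\frac{\bar\lambda h}{\sqrt{1+h^2}},\qquad F_3=\frac{\bar\lambda}{\sqrt{1+h^2}}-mg$$

satisfy $0<F_1\le\mu F_3$.

The object is a frame with ten pads that are pushed from below, so every cone has axis $e_3$. Relative to the center of the frame, the pads $a_i$ are the eight corners $(\pm1,\pm1,\pm h)$ and the two points $a_\pm=(\pm d,0,0)$. Call a pad *right* or *left* according to the sign of its first coordinate. Define

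$$\ell_i=a_i\times e_2,\qquad f_i^e=\begin{cases}\bar\lambda\,\ell_i/|\ell_i|-mge_3,&\text{right pads},\\0,&\text{left pads}.\end{cases}$$

At the corner $(1,\varsigma_2,\varsigma_3h)$, with $\varsigma_2,\varsigma_3\in\{\pm1\}$, this force is $(-\varsigma_3F_1,0,F_3)$. At $a_+$ it is $Fe_3$. All these forces belong to the common set $\mathcal F$.

The set $\mathcal F$ contains a ball of some radius $\nu_0$ about $\frac F2e_3$. For $\varepsilon\le\nu_0/2$, put

$$f_i^*=\Big(1-\frac\varepsilon{\nu_0}\Big)f_i^e+\frac\varepsilon{\nu_0}\,\frac F2e_3\ \in\ \mathcal F^\varepsilon .$$

By symmetry, $\sum_if_i^*=We_3$ with $c\le W\le C$, and $\sum_ia_i\times f_i^*$ is parallel to $e_2$. Give the object the weight $W$, a fixed rotational inertia, and the CoM

$$a_o=(x_o,0,1),\qquad Wx_o=\sum_i\ell_i\cdot f_i^* .$$

The forces $f_i^*$ balance the weight, so the weight has margin $\varepsilon$. The corners are fixed and $a_o$ is bounded, so the grasp is $\nu$-regular with $\nu$ and $r$ independent of $\varepsilon$ and $d$.

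*Step 2: Moment balance.* Consider a rest state as in the theorem. Write $f_i'=R^Tf_i$ and

$$e_3'=R^Te_3=(-\theta_2,\theta_1,1)+O(|\theta|^2).$$

The moment balance about the second body axis is

$$\sum_i\ell_i\cdot f_i'=W(a_o\times e_2)\cdot e_3'=Wx_o+W\theta_2+O(|\theta|^2).\tag{25}$$

Define the unused moment of each AM by

$$\Delta_i=\begin{cases}\bar\lambda|\ell_i|-\ell_i\cdot(f_i'+mge_3'),&\text{right pads},\\-\ell_i\cdot f_i',&\text{left pads}.\end{cases}$$

These numbers are nonnegative, by (3) on the right and by (5) and $\mu h<1$ on the left.

The $\ell_i$ of the right pads sum to $(4+d)e_3$. Hence

$$\sum_i\Delta_i=\sum_i\ell_i\cdot(f_i^e-f_i')+O(|\theta|^2).$$

With (25) and $|f_i^e-f_i^*|\le C\varepsilon$, this gives

$$\sum_i\Delta_i+W\theta_2\le C(\varepsilon+|\theta|^2).\tag{26}$$

In particular, $\Delta_i\le C(\varepsilon+|\theta|)$ for every $i$.

At a left corner, (5) gives $|f_i'|\le C\Delta_i$. At a right corner, (3) gives

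$$\big|f_i'+mge_3'-\bar\lambda\ell_i/|\ell_i|\big|^2\le2\bar\lambda\Delta_i/|\ell_i| .$$

At all eight corners, therefore,

$$|f_i-f_i^e|\le C\sqrt{\varepsilon+|\theta|}.\tag{27}$$

*Step 3: Size of the rotation.* Apply (24) to the corners $a_i=(1,\varsigma_2,\varsigma_3h)$ and $a_j=(-1,-\varsigma_2,\varsigma_3h)$. Their displacements differ by

$$(R-I)(a_i-a_j)=2\theta\times(1,\varsigma_2,0)+O(|\theta|^2).$$

Using (27), we obtain

$$\varsigma_2F_3\theta_1-F_3\theta_2+\varsigma_2\varsigma_3F_1\theta_3\le C|\theta|\sqrt{\varepsilon_0+\theta_0}.$$

The two signs are arbitrary. For small $\varepsilon_0$ and $\theta_0$, it follows that

$$F_3|\theta_1|+F_1|\theta_3|-F_3\theta_2\le\tfrac12\min(F_1,F_3)\,|\theta| .$$

This rules out $\theta_2<0$. Adding $2F_3\theta_2$ to both sides then gives $\theta_2\ge c|\theta|$. Thus the object can only turn in a direction that increases the moment of its weight.

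Substituting in (26), and decreasing $\theta_0$ if needed, we find

$$|\theta|\le C\varepsilon,\qquad\sum_i\Delta_i\le C_4\varepsilon,\tag{28}$$

where $C_4$ does not depend on $d$.

*Step 4: The two middle AMs.* The definition of $\Delta_\pm$ gives

$$\Delta_++\Delta_-\ge d\,(F-|f_+-f_-|).$$

Choose $d=2C_4\varepsilon/F$, which is at most $1$ for small $\varepsilon_0$. By (28), $|f_+-f_-|\ge F/2$. Since $|\tilde y_+-\tilde y_-|\le2d|\theta|$, we conclude that

$$K|\theta|\ge\frac F{4d}\ge\frac c\varepsilon .$$

Together with $|\theta|\le C\varepsilon$, this proves both bounds.

Finally, suppose that $\psi$ is affine. Then $f_i$ is an affine function of $a_i$. For $a_i=(1,1,h)$ and $a_j=(-1,1,h)$, this implies $f_+-f_-=d\,(f_i-f_j)$. By (3), $|f_i-f_j|\le2\bar\lambda$, so $F/2\le2\bar\lambda d$. This is false for small $\varepsilon_0$. ∎

Under Assumption 1, Theorem 2 applies to these same grasps along the segment from $w_0$ to the weight. For every $k\ge C_0\varepsilon^{-2}$, it produces a rest state with stiffness $K\le4\bar\lambda^2k$ and rotation $|\theta|\le C/(k\varepsilon)$. Both bounds of Theorem 3 are therefore attained up to constant factors.

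## V. Conclusion

This paper has compared decentralized frictional grasping with centralized force allocation, for under-actuated AMs with non-singular arms and unconstrained torques. The proposed local controller is passive (Theorem 1). From a preloaded regular grasp, it holds every rate-bounded load of margin $\varepsilon$ without slip or thrust saturation, with gains independent of the team size (Theorem 2).

Among common restoring laws that keep the object near its initial orientation, the smallest margin that stiffness $K$ can guarantee is of order $K^{-1/2}$ in the worst case. With linear springs, this margin does not tend to zero (Theorem 3). The optimal damping and the effect of torque limits under fast loads remain open.
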